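# The Dimension of the Asymmetric Quadratic Traveling Salesman Polytope: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the asymmetric quadratic traveling salesman problem a tour pays for every three nodes that it visits consecutively. Fischer proved that the polytope of the linearized problem on $n\ge 8$ nodes has dimension $n^3-4n^2+2n+1$. Her proof combines a computer calculation with a long explicit construction of affinely independent tours. We give a short proof that needs neither. If all tours have the same cost and $n\ge7$, then the cost of inserting a node depends on that node only, and this determines all equations of the polytope. The proof covers every $n\geq 7$; the formula fails for $n=6$.

**Keywords:** polyhedral combinatorics, quadratic traveling salesman problem, affine hull, constant value property

**MSC 2010:** 90C57, 90C27

## 1 Introduction

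The Traveling Salesman Problem (TSP) asks for a cheapest Hamiltonian cycle with respect to costs on the arcs. In the Quadratic TSP the costs are placed on *2-arcs* instead, *i.e.*, on triples of consecutive nodes. Jäger and Molitor [10] were led to this problem by a question in biology. It also models turning costs [1] and reload costs [2].

We consider the *Asymmetric* Quadratic TSP (AQTSP), in which a 2-arc and its reverse may have different costs. Its polytope $P_{\mathbf{AQTSP}_n}$ was studied by Fischer [4], following work of Fischer and Helmberg [5] on the symmetric case. The central result of [4], on which the facet proofs there rest, is Theorem 2.2:
$$\dim P_{\mathbf{AQTSP}_n}=f(n):=n^3-4n^2+2n+1\qquad\text{for } n\ge 8 .$$
Its proof starts with 144 affinely independent tours whose existence is established by computer algebra. It then adds five families of tours in each round of an iteration, and eight final families. Each added tour is checked to contain a new 2-arc, and all tours are counted. The upper bound needs a separate rank calculation. The value for $n=7$ is found by computer.

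We prove the formula for all $n\ge7$ by one argument, without a computer and without lists of tours. We use the standard indirect method (see, *e.g.*, [7]) and determine the cost vectors under which all tours cost the same. Moving one node by one position yields an identity on five nodes, and this identity can be solved directly. The facet and complexity results of [4] are not treated here.

Some ingredients have predecessors. For the linear TSP, the costs that are constant on tours are known to be those of the form $a_i+b_j$, see Gabovich [6] and Berenguer [3]. Punnen, Walter and Woods [11, proof of Theorem 2.6] compare the insertions of one fixed node at different places of a cycle, and obtain a recursive test for the linearizability of general quadratic costs. Our first step makes the same comparison for every node. Lemma 2.1 is the known connectivity property behind Jackson's universal cycles for $k$-permutations [9]; rotations are also used to prove such connectivity in [8]. We include a proof, so the argument relies on none of these results.

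Section 2 introduces the model and proves the theorem. It closes with the case $n=6$ and a consequence for cycle covers.

## 2 The model and the dimension of its polytope

Let $V=\{1,\dots,n\}$, $n\ge 3$. For a set $W$ we denote by $W^{(r)}$ the set of $r$-tuples of pairwise distinct elements of $W$, and we write tuples as words. The elements $ij\in V^{(2)}$ are *arcs* and the elements $ijk\in V^{(3)}$ are *2-arcs*. Distinct nodes $v_1,\dots,v_r$, $r\ge3$, define the *2-cycle*
$$C=\{v_1v_2v_3,\ v_2v_3v_4,\ \dots,\ v_{r-1}v_rv_1,\ v_rv_1v_2\}$$
with arcs $v_1v_2,\dots,v_rv_1$. It is a *tour* if $r=n$. Its cost under $c\in\mathbb R^{V^{(3)}}$ is $c(C):=\sum_{a\in C}c_a$.

Let $x^C\in\{0,1\}^{V^{(2)}}$ and $y^C\in\{0,1\}^{V^{(3)}}$ be the incidence vectors of the arcs and the 2-arcs of $C$. Then
$$P_{\mathbf{AQTSP}_n}:=\operatorname{conv}\{(x^C,y^C)\colon C\text{ is a tour}\}.$$
All points of this polytope satisfy
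$$\sum_{j\colon ij\in V^{(2)}}x_{ij}=\sum_{j\colon ji\in V^{(2)}}x_{ji}=1,\qquad i\in V,\tag{1}$$
$$x_{ij}=\sum_{k\colon ijk\in V^{(3)}}y_{ijk}=\sum_{k\colon kij\in V^{(3)}}y_{kij},\qquad ij\in V^{(2)}.\tag{2}$$

By (2), $x$ is a linear function of $y$. So the dimension of the polytope is that of the span of the vectors $y^C-y^{C'}$, where $C,C'$ are tours. The orthogonal complement of this span is
$$K_n:=\{c\in\mathbb R^{V^{(3)}}\colon \text{all tours have the same cost under } c\},$$
and therefore
$$\dim P_{\mathbf{AQTSP}_n}=n(n-1)(n-2)-\dim K_n.\tag{3}$$

Let $Z_n$ be the space of all cost vectors of the form
$$c_{ijk}=g_{ij}-g_{jk}+h_j,\qquad ijk\in V^{(3)},\tag{4}$$
with $g\in\mathbb R^{V^{(2)}}$ and $h\in\mathbb R^V$. Along a tour the $g$-terms cancel and the cost is $\sum_{j\in V}h_j$. Hence $Z_n\subseteq K_n$. We will show for $n\ge 7$ that $\dim Z_n=n^2-1$ and that $Z_n=K_n$. Both parts use the following fact.

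**Lemma 2.1** *Let $r\geq1$ and $|W|\ge r+2$. If $\varphi\colon W^{(r)}\to\mathbb R$ satisfies $\varphi(w_1\dots w_r)=\varphi(w_2\dots w_{r+1})$ for all $w_1\dots w_{r+1}\in W^{(r+1)}$, then $\varphi$ is constant.*

**Proof.** Let $w'$ arise from $w\in W^{(r)}$ by replacing one entry $w_s$ by an element that does not occur in $w$. Choose $z\in W$ occurring in neither tuple. Shifting $s$ times along the cyclic word $w_1\dots w_r\,z$ gives
$$\varphi(w)=\varphi(w_{s+1}\dots w_r\,z\,w_1\dots w_{s-1}).$$
The tuple on the right does not contain $w_s$, and we reach the same tuple when we start from $w'$. So $\varphi(w)=\varphi(w')$.

Such replacements turn any tuple into any other. Indeed, correct the positions from left to right. If the element needed at the current position occurs further to the right, first replace it there by an unused element. $\square$

Suppose that a 2-cycle visits four distinct nodes $i,j,k,l$ consecutively and does not visit $v$. Inserting $v$ between $j$ and $k$ changes its cost by the *insertion cost*
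$$\Delta_v(ijkl):=c_{ijv}+c_{jvk}+c_{vkl}-c_{ijk}-c_{jkl},\qquad ijkl\in (V\setminus\{v\})^{(4)}.$$

**Lemma 2.2** *Let $n\ge5$. If $c$ is given by (4), then $\Delta_v$ is constant with value $h_v$ for each $v\in V$. Furthermore, $\dim Z_n=n^2-1$.*

**Proof.** Under (4) we have
$$\begin{aligned}c_{ijv}+c_{jvk}+c_{vkl}&=g_{ij}-g_{kl}+h_j+h_v+h_k,\\ c_{ijk}+c_{jkl}&=g_{ij}-g_{kl}+h_j+h_k,\end{aligned}$$
which gives the first statement.

The linear map $(g,h)\mapsto c$ is defined on a space of dimension $n(n-1)+n=n^2$. If $c=0$, then $h=0$ by the first statement. Thus $g_{ij}=g_{jk}$ for all $ijk\in V^{(3)}$, and $g$ is constant by Lemma 2.1 with $r=2$. Conversely, $h=0$ and a constant $g$ give $c=0$. So the kernel has dimension one. $\square$

**Theorem 2.3** *For all $n\ge7$ we have $K_n=Z_n$ and $\dim P_{\mathbf{AQTSP}_n}=n^3-4n^2+2n+1$.*

**Proof.** Let $c\in K_n$. We construct a representation (4) in three steps. The first step finds $h$, the second finds $g$ on $n-2$ nodes, and the third extends $g$ to the two remaining nodes.

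**1.** Fix $v\in V$ and five distinct nodes $i,j,k,l,m\in V\setminus\{v\}$. Let $D$ be a 2-cycle through all nodes of $V\setminus\{v\}$ that visits $i,j,k,l,m$ consecutively. Inserting $v$ between $j$ and $k$ gives a tour, and so does inserting $v$ between $k$ and $l$. These tours have the same cost, so
$$c(D)+\Delta_v(ijkl)=c(D)+\Delta_v(jklm).$$
Since $|V\setminus\{v\}|\ge6$, Lemma 2.1 with $r=4$ shows that $\Delta_v$ is constant. Call its value $h_v$.

Now replace every $c_{ijk}$ by $c_{ijk}-h_j$. This changes $c$ by an element of $Z_n$, and by Lemma 2.2 it makes all insertion costs zero. So we may assume that
$$c_{ijv}+c_{jvk}+c_{vkl}=c_{ijk}+c_{jkl}\qquad\text{for all distinct } i,j,v,k,l\in V.\tag{5}$$
For $U\subseteq V$ we call $g\in\mathbb R^{U^{(2)}}$ a *potential on $U$* if $c_{ijk}=g_{ij}-g_{jk}$ for all $ijk\in U^{(3)}$. It remains to find a potential on $V$.

**2.** Fix two distinct nodes $p,q$ and set
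$$g_{ij}:=c_{ijp}+c_{jpq},\qquad ij\in (V\setminus\{p,q\})^{(2)}.$$
For distinct $i,j,k\in V\setminus\{p,q\}$, equation (5) for the insertion of $k$ into $ijpq$ reads $c_{ijk}+g_{jk}=g_{ij}$. So $g$ is a potential on $V\setminus\{p,q\}$, a set of at least five nodes.

**3.** The nodes $p$ and $q$ are added one at a time.

**Claim:** If $U\subset V$, $|U|\ge5$ and $v\in V\setminus U$, then every potential $g$ on $U$ extends to a potential on $U\cup\{v\}$.

*Proof of the Claim.* For $ijkl\in U^{(4)}$ the right-hand side of (5) equals $g_{ij}-g_{kl}$. Hence
$$c_{jvk}=(g_{ij}-c_{ijv})-(g_{kl}+c_{vkl}).\tag{6}$$
The first bracket does not depend on $i$. Indeed, given distinct $i,i',j\in U$, choose two further nodes $k,l\in U$ and compare (6) for $ijkl$ and $i'jkl$. In the same way, comparing $ijkl$ and $ijkl'$ shows that the second bracket does not depend on $l$. So for $j,k\in U$ we may define
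$$g_{jv}:=g_{ij}-c_{ijv}\quad(\text{any } i\in U\setminus\{j\}),\qquad g_{vk}:=g_{kl}+c_{vkl}\quad(\text{any } l\in U\setminus\{k\}).$$
These definitions say that $c_{ijv}=g_{ij}-g_{jv}$ and $c_{vkl}=g_{vk}-g_{kl}$, and (6) becomes $c_{jvk}=g_{jv}-g_{vk}$. This covers all 2-arcs of $U\cup\{v\}$ that contain $v$ and proves the Claim.

Applying the Claim with $v=p$ and then with $v=q$ gives a potential on $V$. Thus $c\in Z_n$, and so $K_n=Z_n$. By (3) and Lemma 2.2,
$$\dim P_{\mathbf{AQTSP}_n}=n(n-1)(n-2)-(n^2-1)=n^3-4n^2+2n+1.\qquad\square$$

For $n=7$ this gives 162, the value computed in [4]. For $n=6$ the value computed there is 80, whereas $f(6)=85$. That the formula fails in this case can also be seen by hand.

**Remark 2.4** Let $n=6$. Set $c=1$ on $\{1,2,3\}^{(3)}$, $c=-1$ on $\{4,5,6\}^{(3)}$ and $c=0$ elsewhere. The nodes $1,2,3$ are consecutive in a tour, in some order, if and only if $4,5,6$ are. So every tour has cost zero and $c\in K_6$. But $\Delta_1(4235)=1$ and $\Delta_1(2453)=0$, so $c\notin Z_6$ by Lemma 2.2. Now (3) gives $\dim P_{\mathbf{AQTSP}_6}<f(6)$.

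**Remark 2.5** For $n\ge7$ the equations (1), (2) describe the affine hull of $P_{\mathbf{AQTSP}_n}$. To see this, let $(x,y)$ satisfy them and let $C$ be a tour. Every $c\in K_n$ has the form (4), and (1), (2) give $c^Ty=\sum_j h_j=c^Ty^C$. So $y-y^C$ lies in $K_n^\perp$, the span of the differences of tours, and (2) determines $x$ from $y$.

The asymmetric quadratic cycle cover polytope is the convex hull of the incidence vectors of all covers of $V$ by node-disjoint 2-cycles. It contains $P_{\mathbf{AQTSP}_n}$ and satisfies (1), (2). As in [4, Remark 2.3], it therefore also has dimension $f(n)$ for $n\ge7$.
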